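\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Identity Restored: A Short Proof that One Convolutional Layer Generalizes from a Single Image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhang, Bengio, Hardt, Mozer and Singer on learning the identity map from one image. It states that a one-layer convolutional network with $m$ parameters and $C$ channels has mean squared error $\tilde{\mathcal O}(m(m/C-r)/C)$, where $r$ is the rank of the training patches. We give a half-page proof that never solves for the trained weights and treats all ranks at once. Its probabilistic part uses only convexity and Markov's inequality. The bound holds for all bounded test images simultaneously, with explicit constants. The same argument shows that, for a test image fixed in advance, the factor $m/C-r$ can be replaced by $\min\{1,m/C-r\}$.
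\end{abstract}

\section{Introduction}

When many networks fit the training data, the architecture and the optimizer decide which one is learned. \citet{zhang2020identity} isolated this effect by training networks to reproduce a single image. In their experiments, deep networks tend to output that image whatever the input, whereas shallow convolutional networks (CNNs) come close to the identity function. Their main theoretical result, numbered Theorem~2 there and here, bounds the test error of a one-layer CNN in terms of the rank of the training patches.

How much work does this bound require? The original proof has two stages. The first computes the limit of gradient descent. It separates an overparameterized case from an underparameterized one, proves a matrix-inverse formula for each, and passes to linearly independent patches when the inverse does not exist. The second stage chooses an orthonormal basis of the unlearned directions, optimizes a Chernoff bound for each basis vector, and takes a union bound. This introduces an auxiliary constant that must be matched to the failure probability.

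We shorten both stages. If the weights are measured from the identity filter at the outset, two lines show that \emph{the trained network errs on a patch exactly as the untrained network errs on a projection of that patch}. It then suffices to study the untrained network, whose responses are Gaussian. Because the exponential is convex, an average of squared responses obeys the same exponential moment bound as a single one, however they are correlated. The resulting proof has no case distinction, matrix inverse, choice of basis, optimization or union bound.

Allowing correlations also strengthens the result. The estimate applies directly to the overlapping patches of a given test image, and it then saves a factor of $m/C-r$.

\section{Related work}

The closest work is that of \citet{zhang2020identity}, which contains the only earlier proof of the theorem that we know. The patch formulation, the identity filter $\Lambda$ and the error formula~\eqref{eq:error} all appear there, the last as a consequence of the explicit solution. Our route to that formula is the classical observation that gradient descent for least squares moves only within the span of the data; see \citet[Proposition~1]{hastie2019surprises} and \citet{devore2021approximation}. \citet{radhakrishnan2018memorization} apply it to linear autoencoders, and \citet{rabinovich2026brittle} to the patches seen by the first layer of a deep CNN. \citet{kuzborskij2021role} bound the expected risk of least squares from a Gaussian initialization.

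The probabilistic stage could also be handled by citing a tail inequality for Gaussian quadratic forms \citep{laurent2000adaptive,hsu2012tail}. Those inequalities are sharper than we need, and their proofs contain the reduction to independent coordinates and the Chernoff optimization that we avoid. The convexity device that replaces them is itself standard, for instance in stochastic approximation \citep{nemirovski2009robust}. Our contribution is the short proof built from these elementary ideas, together with the bound in Theorem~\ref{thm:fixed}. No result of the cited papers is assumed.

\section{Analysis}
\label{sec:analysis}

We use the model in Appendix~D of \citet{zhang2020identity}. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. An image $x$ with $N$ positions and $C$ channels is viewed as an $N\times C$ matrix. The network is a linear convolution with $C$ output channels, a $K_H\times K_W$ receptive field, stride one, and zero padding that preserves the image size. A patch has $D=K_HK_WC$ entries, so the weights form a matrix $W\in\RR^{D\times C}$ with $m=DC$ parameters.

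Let the rows of $Z_x\in\RR^{N\times D}$ be the patches of $x$. The network outputs $Z_xW$. Let $\Lambda\in\RR^{D\times C}$ have as its columns the $C$ coordinate vectors that select the central pixel of a patch. Then $Z_x\Lambda=x$ for every $x$.

For the training image $\hat x$, write $X=Z_{\hat x}$ and $r=\operatorname{rank}X$. The initial weights $W^0$ have independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma>0$. Gradient descent on the loss $\frac12\|X(W-\Lambda)\|^2$ takes the steps
\begin{equation}
  W^t=W^{t-1}-\eta_tX^\top X(W^{t-1}-\Lambda).
  \label{eq:gd}
\end{equation}
As in the original, we allow any step sizes for which $W^t$ converges to a minimizer $\hat W$ of the loss.\footnote{For example, let all $\eta_t$ lie in $[a,b]$, where $a>0$ and $b\,\lambda_{\max}(X^\top X)<2$. By~\eqref{eq:gd}, step $t$ multiplies the component of $W-\Lambda$ along an eigenvector of $X^\top X$ with eigenvalue $\lambda$ by $1-\eta_t\lambda$. That component is constant if $\lambda=0$ and decays geometrically otherwise. Hence $W^t$ converges and the loss tends to zero.} The test error is
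\[
  \MSE(x)=\frac{\|Z_x(\hat W-\Lambda)\|^2}{NC}.
\]

\subsection{Fully connected networks}

A fully connected layer is the special case $N=K_H=K_W=1$, in which the whole input vector is the only patch. It shows in the plainest form why no formula for $\hat W$ is needed (proof in Appendix~\ref{app:fcn}).

\begin{theorem}[\citealp{zhang2020identity}]
\label{thm:fcn}
Write a test vector as $x=x_\parallel+x_\perp$, with $x_\parallel$ a multiple of $\hat x$ and $x_\perp$ orthogonal to $\hat x$. A fully connected layer trained on $\hat x$ maps $x$ to $x_\parallel+(W^0)^\top x_\perp$.
\end{theorem}

\subsection{Convolutional networks}

A fully connected layer learns at most one direction from one example. A convolutional layer learns $r$ of the $m/C$ directions in patch space, and the main theorem bounds the cost of the others (proof in Appendix~\ref{app:cnn}). For $0<\delta<1$, put
\[
  \kappa=1+\sigma\sqrt{2C+4\log(1/\delta)}.
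\]

\begin{theorem}[\citealp{zhang2020identity}, in explicit form]
\label{thm:cnn}
For every training image, with probability at least $1-\delta$ over the initialization, all test images $x$ with entries in $[-B,B]$ satisfy
\begin{equation}
  \MSE(x)\le\frac{B^2\kappa^2}{C}\cdot\frac{m(m/C-r)}{C}.
  \label{eq:main}
\end{equation}
In particular, if $r=m/C$, the network learns the identity map exactly.
\end{theorem}

Since $\kappa^2/C\le 2+4\sigma^2+8\sigma^2\log(1/\delta)/C$, for bounded $B$ and $\sigma$ this reads
\[
  \MSE\le\mathcal O\left(\frac{m(m/C-r)}{C}\Big(1+\frac{\log(1/\delta)}{C}\Big)\right)
  =\tilde{\mathcal O}\left(\frac{m(m/C-r)}{C}\right).
\]
The original proof ends with the same expression, but with $\log((m/C-r)/\delta)$ in place of $\log(1/\delta)$. Appendix~\ref{app:constants} shows that our argument also recovers its explicit constants.

\subsection{Robustness to loss of rank}

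The bound~\eqref{eq:main} grows linearly with the number of unlearned directions. For a test image that does not depend on the initialization, this growth can be removed (proof in Appendix~\ref{app:fixed}).

\begin{theorem}
\label{thm:fixed}
Fix a training image and a test image $x$ with entries in $[-B,B]$. With probability at least $1-\delta$,
\[
  \MSE(x)\le\frac{B^2\kappa^2}{C}\cdot\frac{m\min\{1,\,m/C-r\}}{C}.
\]
\end{theorem}

For fixed $\sigma$ and $B$, the order $m/C$ is attained. If $\hat x=0$, then $\hat W=W^0$ and $\EE\,\MSE(x)\ge\sigma^2\|Z_x\|^2/N$. For the constant image of value $B$, this lower bound tends to $\sigma^2B^2m/C$ as the height and width grow.

\subsection{Varying the training procedure}

\paragraph{Optimizer.}
The proofs use only that the limit fits the training image and that the columns of every update lie in the span of the training patches. They therefore cover momentum and mini-batches of patches, whenever these converge to a minimizer.

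\paragraph{Number of examples.}
For several training images, stack their patch matrices to form $X$. Theorems~\ref{thm:cnn} and~\ref{thm:fixed} and their proofs are unchanged.

\section{Conclusions}

We derived the single-image generalization bound from two elementary facts. Training projects the initial error onto the directions that the patches miss, and averaging preserves an exponential moment bound. The first fact relies on the output being linear in the weights. The argument therefore does not explain the passage from generalization to memorization that \citet{zhang2020identity} observe with increasing depth.

\appendix

\section{Proof of Theorem~\ref{thm:fcn}}
\label{app:fcn}

Regard inputs as column vectors, so that $X=\hat x^\top$ and $\Lambda=I$. The limit fits $\hat x$, so $\hat W^\top x_\parallel=x_\parallel$. Since $Xx_\perp=0$, no step of~\eqref{eq:gd} changes $x_\perp^\top W$, so $\hat W^\top x_\perp=(W^0)^\top x_\perp$. Add the two equations. \qed

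\section{Proof of Theorem~\ref{thm:cnn}}
\label{app:cnn}

\begin{lemma}
\label{lem:untrained}
For any fixed matrix $A$ with $D$ columns, $\|A(W^0-\Lambda)\|\le\kappa\|A\|$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cnn}]
Let $P$ be the orthogonal projection onto $\ker X$. The loss vanishes at $\Lambda$, hence at the minimizer $\hat W$, so $X(\hat W-\Lambda)=0$. Also $PX^\top=0$, so no step of~\eqref{eq:gd} changes $PW$. These two facts give, in turn,
\begin{equation}
  \hat W-\Lambda=P(\hat W-\Lambda)=P(W^0-\Lambda).
  \label{eq:error}
\end{equation}
Now $\|P\|^2=\operatorname{tr}P=D-r$ and $\|Z_x\|^2\le NDB^2$. By Lemma~\ref{lem:untrained} with $A=P$, with probability at least $1-\delta$, for all $x$ at once,
\[
  \MSE(x)\le\frac{\|Z_x\|^2\,\|P(W^0-\Lambda)\|^2}{NC}\le\frac{B^2\kappa^2}{C}\,D(D-r).
\]
This is~\eqref{eq:main}, because $D=m/C$.
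\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:untrained}]
By homogeneity, assume $\|A\|=1$. Write the rows of $A$ as $a_iu_i^\top$, with unit vectors $u_i$ and $\sum_ia_i^2=1$. Then
\[
  S:=\|AW^0\|^2/\sigma^2=\sum_ia_i^2\|g_i\|^2,\qquad g_i=(W^0)^\top u_i/\sigma.
\]
Each $g_i$ is a standard Gaussian vector in $\RR^C$, and a standard Gaussian scalar $g$ has $\EE e^{g^2/4}=\sqrt2$. By convexity of the exponential,
\[
  \EE e^{S/4}\le\sum_ia_i^2\,\EE e^{\|g_i\|^2/4}=2^{C/2}\le e^{C/2}.
\]
Markov's inequality gives $S\le2C+4\log(1/\delta)$ with probability at least $1-\delta$. Finally, $A\Lambda$ consists of $C$ of the columns of $A$, so on this event $\|A(W^0-\Lambda)\|\le\sigma\sqrt S+1\le\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

By~\eqref{eq:error} and Lemma~\ref{lem:untrained} with $A=Z_xP$, we have $\MSE(x)\le\kappa^2\|Z_xP\|^2/(NC)$ with probability at least $1-\delta$. Projection does not lengthen any row, so $\|Z_xP\|^2\le NDB^2$. Moreover, $P=0$ when $r=D$. \qed

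\section{Comparison of constants}
\label{app:constants}

This section is not needed for the theorems. Let $n=D-r\ge1$. The explicit inequality in Appendix~D of \citet{zhang2020identity} is~\eqref{eq:main} with $\kappa$ replaced by $\sqrt C+\sigma\sqrt{\zeta C}$. Here $M$ is their auxiliary constant, and
\[
  \zeta C=2\log(n/\delta)+C(1+\log M),\qquad 1<\zeta\le M.
\]
In the proof of Lemma~\ref{lem:untrained}, replace the factor $1/4$ in the exponent by $\theta=(1-1/\zeta)/2$, for which $\EE e^{\theta g^2}=\sqrt\zeta$. The same two steps give
\[
  \Pr(S>\zeta C)\le\big(\zeta e^{1-\zeta}\big)^{C/2}\le\big(Me^{1-\zeta}\big)^{C/2}=\delta/n\le\delta.
\]
Thus~\eqref{eq:main} also holds with $\kappa$ replaced by $1+\sigma\sqrt{\zeta C}$, which is no larger than the original constant.

\end{document}
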